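# MONOTONICITY IN SET OPTIMIZATION IS UNDECIDABLE FOR SEMIALGEBRAIC IMPROVEMENT SETS IN THREE OR MORE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dhingra and Lalitha showed that enlarging an improvement set $E$ can only shrink the set of $E$-$l$-minimal solutions, provided $E$ stays inside the ordering cone. We study how far this hypothesis can be relaxed, and characterize the nested pairs of improvement sets for which the conclusion holds in every problem. Let the ordering cone be rational polyhedral, and let $C$ be any strictly larger closed convex pointed cone. For closed semialgebraic improvement sets in $C$, the property is decidable with two objectives and undecidable with three or more. For finite unions of rational polyhedra in $C$, it is undecidable from four objectives on and $\Pi^1_1$-complete from five. These statements allow objective maps with unbounded values. For finite or compact values, with no enclosing cone imposed, the property is undecidable for such unions from four objectives on, and the size of a smallest counterexample has no computable bound.

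**Keywords:** Set-valued Optimization, Improvement Set, Minimal Solution, Undecidability.

**MSC:** 49J53, 90C29, 03D35.

## 1. INTRODUCTION

Improvement sets, introduced into vector optimization by Chicco et al. [3], allow exact, weak and approximate solutions to be treated together. Dhingra and Lalitha [4] combined them with the set criterion of Kuroiwa [11] for the problem

$$\text{(P)}\qquad \text{Min } F(x)\quad\text{subject to } x\in M.$$

Here $F:X\rightrightarrows Y$ acts between normed spaces and has nonempty values on the nonempty set $M$. The space $Y$ is ordered by a closed convex pointed cone $K$ with nonempty interior. Each improvement set $E$ gives a solution set $E$-$l$-Min.

A larger improvement set declares more changes to be improvements, so for $E_1\subseteq E_2$ one expects

$$E_2\text{-}l\text{-Min}\subseteq E_1\text{-}l\text{-Min}.\tag{1}$$

Under the vector criterion the analogous inclusion is immediate. Under the set criterion it is proved in [4, Theorem 3.1] when $E_2\subseteq K\setminus\{0\}$, and the rules given there for unions and intersections are deduced from it. An example in [4, Remark 3.6] shows that the hypothesis cannot simply be deleted. This leaves the question of what should replace it.

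Later work on improvement sets and general preference sets has addressed stability, scalarization and existence [6, 10, 12, 15]. Hamel [5] discusses how minimal elements behave when a preorder is replaced by a subrelation. We know of no exact condition for (1), and of no result on its decidability.

In this paper we show that (1) holds for every problem exactly when a certain infinite sequence avoiding $E_1$ does not exist. We then ask whether this can be checked. Let $Y=\mathbb R^n$, let $K$ be rational polyhedral, and replace $K$ in the hypothesis of [4] by any strictly larger closed convex pointed cone. For closed semialgebraic sets there is an algorithm when $n=2$ and none when $n\ge3$, however slight the enlargement. For finite unions of polyhedra, undecidability occurs when $n\ge 4$, with $E_1$ fixed and $E_2$ obtained by adjoining one translate of $K$. For closed improvement sets inside a pointed cone, a failure of (1) requires unbounded values of $F$. Without the enclosing cone, we obtain undecidability for $n\ge4$ even for finite values.

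Section 2 fixes terminology, and Section 3 contains the characterization. Section 4 gives the algorithm in the plane. The lower bounds are proved in Section 5, and Section 6 lists the remaining cases.

## 2. PRELIMINARIES

A nonempty set $E\subseteq Y$ is an *improvement set* if $E+K=E$ and $0\notin E$. Write $A\le^l_E B$ if $B\subseteq A+E$. Following [4], a point $\bar x\in M$ belongs to $E$-$l$-Min if

$$x\in M,\ F(x)\le_E^lF(\bar x)\ \Longrightarrow\ F(\bar x)\le_E^lF(x).$$

**Definition 2.1.** A pair of improvement sets $E_1\subseteq E_2$ is *monotone* if (1) holds for every problem (P). It is *monotone for finite (compact) values* if (1) holds whenever $F$ has finite (compact) values.

We call $E\subseteq\mathbb R^n$ *acute* if $0\notin\operatorname{cl}E$ and $E$ lies in a closed convex pointed cone. Equivalently, some linear functional $\ell$, which may be taken rational, satisfies $\ell(e)\ge\max\{1,\|e\|\}$ on $E$.

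A *polyhedral set* means a finite union of closed convex polyhedra with rational data. Polyhedral cones are understood to be convex. *Semialgebraic sets* are presented by Boolean combinations of polynomial inequalities with rational coefficients. Real algebraic coefficients give the same class.

We use two standard facts from real algebraic geometry (see [2]). By Tarski's theorem, first-order statements about such sets are decidable, and sets defined from them by first-order formulas are semialgebraic and can be computed. Also, a semialgebraic function on a half-line is eventually differentiable, it and its derivative are eventually constant or strictly monotone, and it is either eventually zero or asymptotic to $\kappa x^\alpha$ with $\kappa\neq0$ and $\alpha\in\mathbb Q$.

The class $\Sigma^0_1$ consists of the recursively enumerable sets. The class $\Sigma^1_1$ consists of the sets defined by an arithmetical condition preceded by an existential quantifier over sequences. Their complements form $\Pi^0_1$ and $\Pi^1_1$, respectively. A $\Pi^1_1$-complete set is not even arithmetical [16].

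A *counter machine* has finitely many states, counters $c_1,\dots,c_r\in\mathbb N=\{0,1,\dots\}$, and finitely many instructions $(q,\mathrm{op},q')$. The operation increments a counter, decrements a positive counter, or verifies that a counter is zero. On input $k$ the machine starts in state $q_0$ with $c_1=k$ and all other counters zero. We need three known results.

**(H)** The set of finite systems of equations of degree at most two, with integer coefficients, that have no solution in $\mathbb N$ is not recursively enumerable [13].

**(M1)** There is a deterministic counter machine whose computation on each input either reaches a terminal state $q_h$ or is infinite, and whose set of halting inputs is $\Sigma^0_1$-complete [14].

**(M2)** There is a nondeterministic counter machine for which the set of inputs admitting a computation that visits $q_0$ infinitely often is $\Sigma^1_1$-complete (cf. [7]).

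To obtain (M2) in this form, write a $\Sigma^1_1$-complete set as $\{k:\exists f\,\forall j\ \mathcal R(k,f(0),\dots,f(j))\}$ with $\mathcal R$ recursive [16]. From $q_0$ the machine guesses the next value of $f$ and tests $\mathcal R$. It returns to $q_0$ if the test succeeds and stops otherwise.

## 3. MONOTONE PAIRS OF IMPROVEMENT SETS

**Definition 3.1.** An *escape sequence* for improvement sets $E_1\subseteq E_2$ is a sequence $(s_j)_{j\ge0}$ such that

$$s_0\in E_2,\qquad s_{j+1}-s_j\in E_1+E_2,\qquad s_j\notin E_1\quad(j\ge0).\tag{2}$$

**Theorem 3.1.** *Let $E_1\subseteq E_2$ be improvement sets.*

(a) *The pair is monotone if and only if it has no escape sequence.*

(b) *The pair is monotone for finite values if and only if it has no escape sequence with finite range.*

*In both cases, a failure is witnessed by a problem with two feasible points.*

*Proof.* Let $\bar x\in E_2\text{-}l\text{-Min}\setminus E_1\text{-}l\text{-Min}$ and put $B=F(\bar x)$. Some value $A=F(x)$ with $x\in M$ satisfies $B\subseteq A+E_1$ and $A\not\subseteq B+E_1$. Since $E_1\subseteq E_2$, the minimality of $\bar x$ for $E_2$ gives $A\subseteq B+E_2$.

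Choose $a_0\in A\setminus(B+E_1)$. Choose successively $b_j\in B$ and $a_{j+1}\in A$ with $a_j-b_j\in E_2$ and $b_j-a_{j+1}\in E_1$. Then $s_j=a_0-b_j$ satisfies (2). It lies in $a_0-B$, so its range is finite if $B$ is finite.

Conversely, given (2), write $s_{j+1}-s_j=e_j+f_j$ with $e_j\in E_1$ and $f_j\in E_2$, using the same decomposition for equal increments. Put

$$B=\{-s_j:j\ge0\},\qquad A=\{0\}\cup\{-s_j-e_j:j\ge0\}.$$

Clearly $B\subseteq A+E_1$. The identities $0=-s_0+s_0$ and $-s_j-e_j=-s_{j+1}+f_j$ give $A\subseteq B+E_2$. Finally $0\notin B+E_1$, because no $s_j$ lies in $E_1$. Thus for $M=\{0,1\}$, $F(0)=B$ and $F(1)=A$, the point $0$ violates (1). Both values are finite if the sequence has finite range. □

The hypothesis of [4] is exact when all subsets of a given improvement set are considered at once.

**Corollary 3.1.** *Let $E$ be an improvement set. The pair $(E',E)$ is monotone for every improvement set $E'\subseteq E$ if and only if $E\subseteq K\setminus\{0\}$.*

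*Proof.* Sufficiency is [4, Theorem 3.1]. If $e\in E\setminus K$, choose $q\in K\setminus\{0\}$ so small that $2e+q\notin K$, and let $E'=e+q+K$. We have $j(2e+q)-q\notin K$ for all $j\ge0$. Hence $s_j=e+j(2e+q)$ is an escape sequence. □

For an individual pair the hypothesis is not necessary.

**Example 3.1.** Let $K=\mathbb R^2_+$ and $C=\{y:2y_1+y_2\ge0,\ y_1+2y_2\ge0\}$. The sets $E_i=\{y\in C:y_1+y_2\ge c_i\}$, where $c_1>c_2>0$, form a monotone pair. Indeed, a sequence satisfying the first two conditions in (2) stays in $C$, and its coordinate sum tends to infinity. The sets $E_1=(0,2)+K$ and $E_2=(-1,2)+K$ also lie in $C$, but have the escape sequence $s_j=(-1,2)+j(-1,4)$.

**Remark 3.1.** If $E_2$ is acute, then $\ell(s_j)\to\infty$ along every escape sequence. The values constructed in Theorem 3.1 are then closed and countable. The first half of its proof shows that no problem with bounded values violates (1) in this case.

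For polyhedral sets, compact values give nothing beyond finite ones. The proof uses a rounding of the kind studied in [17].

**Theorem 3.2.** *A pair of polyhedral improvement sets $E_1\subseteq E_2$ in $\mathbb R^n$ is monotone for compact values if and only if it is monotone for finite values.*

*Proof.* Suppose (1) fails for compact values. The escape sequence found above lies in the compact set $a_0-B$, which misses the closed set $E_1$. So it is bounded and has positive distance from $E_1$.

Put $w_0=s_0$ and $w_j=s_j-s_{j-1}$. From a finite family of rational polytopes we can assign to each $j$ one that contains $w_j$, and that lies in $E_2$ if $j=0$ and in $E_1+E_2$ otherwise.

Fix a positive integer $N$ and one of the polytopes, with vertices $v_1,\dots,v_r$. Process its indices $j$ in increasing order. Replace the convex combination $w_j=\sum\lambda_iv_i$ by $w_j'=\sum(k_i/N)v_i$, where $k_i\in\mathbb N$ and $\sum k_i=N$.

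We can keep each accumulated error $\rho_i=\sum(N\lambda_i-k_i)$, summed over the processed indices, greater than $-1$. Indeed, at the next index the integers $\lceil\rho_i+N\lambda_i\rceil$ are nonnegative and have sum at least $N$, so we may choose the $k_i$ not exceeding them. Since $\sum_i\rho_i=0$, we always have $|\rho_i|<r$.

Hence $s_j'=w_0'+\dots+w_j'$ differs from $s_j$ by $O(1/N)$, uniformly in $j$. For large $N$ it is a bounded escape sequence whose coordinates have a common denominator. Its range is finite, and Theorem 3.1(b) applies. The converse is trivial. □

## 4. DECIDABILITY FOR TWO OBJECTIVES

From now on $Y=\mathbb R^n$ and $K$ is a fixed rational polyhedral cone, pointed and with nonempty interior, for instance $\mathbb R^n_+$.

**Theorem 4.1.** *There is an algorithm which, given acute semialgebraic improvement sets $E_1\subseteq E_2$ in $\mathbb R^2$, decides whether the pair is monotone.*

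*Proof.* Put $W=E_1+E_2$, and find a rational $\ell$ with $\ell\ge\max\{1,\|\cdot\|\}$ on $E_2$. Then $\ell\ge2$ on $W$, and $\ell(s_j)\ge2j+1$ in (2).

*Step 1: coordinates.* Take a direction in $\operatorname{int}K$ as vertical. Since $E_1+K=E_1$, the set $E_1$ lies between the strict epigraph and the epigraph of a Lipschitz semialgebraic function. The graph has two asymptotic directions, one on each side of the vertical. The functional $\ell$ is positive on both, so they form a basis. Use coordinates $(x,y)$ in this basis, scaled so that $\ell=x+y$.

Outside a compact set, the boundary of $E_1$ consists of an arc $y=g(x)$ with $x\to\infty$ and an arc $x=\tilde g(y)$ with $y\to\infty$, and $E_1$ lies between them. Both functions are semialgebraic and have derivative tending to zero. Extend them by constants to the left of a large number, so that they are 1-Lipschitz on $\mathbb R$. Put

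$$U=\{(x,y)\notin E_1:x>R,\ y\le g(x)\},$$

and define $\tilde U$ symmetrically. For large $R$, every point with $x>R$ and $y<g(x)$ belongs to $U$, and likewise for $\tilde U$. For each such $R$ there is $N\in\mathbb N$ with

$$\{s\notin E_1:\ell(s)\ge N\}\subseteq U\cup\tilde U.\tag{3}$$

*Step 2: long jumps.* Let

$$m=\sup_{w\in W}\,(g(w_1)-w_2),\qquad \tilde m=\sup_{w\in W}\,(\tilde g(w_2)-w_1).$$

Suppose $m=\infty$. Along a maximizing sequence $w_1\to\infty$, because $w_1+w_2\ge2$. For any fixed $(x,y)$,

$$g(x+w_1)-(y+w_2)\ge g(w_1)-w_2-|x|-y\to\infty.$$

So from every point, some step in $W$ leads outside $E_1$. An escape sequence then exists exactly when $E_1\ne E_2$. The same holds if $\tilde m=\infty$. We may therefore assume that $m$ and $\tilde m$ are finite.

*Step 3: distant points.* Let $\mu=\inf\{w_2:w\in W\}$ and define $V\subseteq U$ as follows.

(A) If $\mu<0$, or if $\mu=0$ and $g$ is eventually strictly increasing, let $V=U$.

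(B) If $\mu=0$ and $g$ is eventually nonincreasing with limit $\lambda$, let $V=U\cap\{y\le\lambda\}$ when $\mu$ is attained, and $V=U\cap\{y<\lambda\}$ otherwise.

(C) If $\mu>0$, let $V=\emptyset$.

We claim that for large $R$:

(i) from each point of $V$, some step in $W$ leads into $V$;

(ii) every escape sequence with $s_N\in U$ has $s_N\in V$.

In case (A) only (i) needs proof. If $\mu<0$, fix $w\in W$ with $w_2<0$. Then $w_1>0$, and $g(x+w_1)-g(x)>w_2$ for large $x$. If $\mu=0$, choose $w$ with $w_2<\min\{1,g(x+1)-g(x)\}$, so that $w_1>1$. Either way $(x,y)+w\in U$.

In cases (B) and (C), $W\subseteq\{y\ge0\}$. Hence $E_1\subseteq\{y\ge0\}$, and $E_2\subseteq\{y\ge-c\}$ for some $c\ge0$. In particular $g\geq 0$ eventually. Along an escape sequence $s_j=(x_j,y_j)$, the numbers $y_j\ge-c$ are nondecreasing. A step $w$ from a term $(x,y)\in U$ into $\tilde U$ would give

$$x+w_1\le\tilde g(y+w_2)\le\tilde m+w_1+|y|.$$

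This implies $x\le\tilde m+\max\{c,g(x)\}$, which is false for large $x$. So if $s_N\in U$, then (3) gives $s_j\in U$ for all $j\ge N$. Moreover $x_j\to\infty$, since $x_j+g(x_j)\ge\ell(s_j)$.

In case (B) it follows that $y_N\le y_j\le g(x_j)\to\lambda$. Equality $y_N=\lambda$ forces horizontal steps, so (ii) holds. For (i), if $y<\lambda$, take $w$ with $w_2<\min\{1,\lambda-y\}$. If $y=\lambda$, take $w_2=0$, having chosen $R$ so large that $(R,\infty)\times\{\lambda\}$ is contained in $E_1$ or disjoint from it.

In case (C) we show that $s_N\in U$ is impossible. It would give $y_j\to\infty$, and hence $g\to\infty$. Then $g(x)\sim\kappa x^\alpha$ with $\kappa>0$ and $0<\alpha<1$. Choose $R_1>0$ such that $g$ is increasing and concave on $[R_1,\infty)$ and

$$g(2u)-2g(u)+m\le-\mu/2\qquad(u\ge R_1).$$

Take $R\ge R_1$ with $g(x+R_1)-g(x)\le\mu/2$ for $x>R$. Whenever $w\in W$ and both $x$ and $x+w_1$ exceed $R$, we have

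$$g(x+w_1)-g(x)-w_2\le-\mu/2.\tag{4}$$

For $w_1\le R_1$ this follows from the choice of $R$. For $w_1>R_1$, put $u=\min\{x,w_1\}$. The inequality $w_2\ge g(w_1)-m$ and concavity bound the left side by $g(2u)-2g(u)+m$. By (4), the nonnegative numbers $g(x_j)-y_j$ fall by at least $\mu/2$ at every step, a contradiction. The claim is proved.

*Step 4: the algorithm.* Define $\tilde V$ symmetrically. All the objects and case distinctions above are first-order definable. The finitely many requirements on $R$ are first-order and hold for all large $R$. Thus Tarski's theorem lets us find $R$ by search, and then $N$. By (3), (i) and (ii), an escape sequence exists if and only if some finite sequence $s_0,\dots,s_N$ satisfies (2) and ends in $V\cup\tilde V$. This is a first-order statement, and Theorem 3.1 completes the proof. □

## 5. UNDECIDABILITY FOR THREE OR MORE OBJECTIVES

Fix a closed convex pointed cone $C$ with $K\subseteq C$ and $K\ne C$. Closed improvement sets contained in $C$ are acute.

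In (2), the set $E_1$ supplies both the steps and the obstacle. We first separate these roles, at the cost of one dimension.

Let $d\le n-1$. Let $Z\subseteq\mathbb R^d$ be a rational polyhedral cone, let $T\subseteq Z\setminus\{0\}$ be closed, and let $\Omega\subseteq\mathbb R^d$ be open. Assume that some linear functional $\tau$ is bounded above on $T$, bounded below on $Z\cap\Omega$, and positive at a rational point $\zeta\in Z$. For a closed set $U\subseteq Z\cap\Omega$, a *walk* is an infinite sequence with

$$u_0\in U,\qquad u_{j+1}-u_j\in T+T,\qquad u_j\in\Omega.$$

Take a rational linear functional $h$ positive on $K\setminus\{0\}$, a rational linear injection $J:\mathbb R^d\to\ker h$, and a rational $k_0\in K\setminus\{0\}$. For a positive integer $R$, put $p=k_0+RJ\zeta$ and

$$\Gamma=JT\cup\bigl(p+J(Z\setminus\Omega)\bigr)\cup(2p+JZ),\qquad E=\Gamma+K,\qquad E_U=E\cup(p+JU+K).$$

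**Lemma 5.1.** *For all large $R$,*

$$\bigl(p+J(Z\cap\Omega)\bigr)\cap(JT+K)=\emptyset.\tag{5}$$

*Whenever (5) holds, the following are true.*

(a) *The sets $E\subseteq E_U$ are closed improvement sets.*

(b) *They have an escape sequence if and only if there is a walk. A walk with finite range gives an escape sequence with finite range, and a bounded escape sequence gives a bounded walk.*

*If $Z$ is pointed, then $h$ and $J$ can be chosen, depending only on $K$, $C$ and $Z$, so that $E_U\subseteq C$.*

*Proof.* Suppose $p+Ju=Jt+k$ with $u\in Z\cap\Omega$, $t\in T$ and $k\in K$. Then $k$ lies in the compact set $K\cap\{h=h(k_0)\}$. Since $J(u+R\zeta-t)=k-k_0$, the number $\tau(u)+R\tau(\zeta)-\tau(t)$ is bounded above independently of $R$. This is impossible for large $R$, which proves (5).

(a) The sum of $K$ and a closed subset of a level set of $h$ is closed, because the sets $K\cap\{h\le c\}$ are compact. The only points of $E_U$ with $h\le0$ are those of $JT$, so $0\notin E_U$.

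(b) By (5) and comparison of the values of $h$,

$$\text{for }u\in Z:\qquad p+Ju\notin E\iff u\in\Omega.\tag{6}$$

A walk stays in $Z$, so $s_j=p+Ju_j$ is an escape sequence.

Conversely, let $(s_j)$ be an escape sequence. Write $s_0$, and both summands of each increment, as an element of $\Gamma\cup(p+JU)$ plus an element of $K$. Deleting the elements of $K$ gives a sequence $s_j'\in s_j-K$, which still avoids $E$. In particular $s_0'=p+Ju_0$ with $u_0\in U$.

Suppose $s_j'=p+Ju_j$ with $u_j\in Z$. If a summand of the next increment lies outside $JT$, then $s'_{j+1}\in ip+JZ$ for some integer $i\ge2$. Since $p\in K+JZ$, this set is contained in $2p+JZ+K\subseteq E$, a contradiction. Hence the increment lies in $J(T+T)$. By induction and (6), we obtain a walk. If $(s_j)$ is bounded, so are the numbers $h(s_j-s_j')=h(s_j)-h(p)$. The vectors $s_j-s_j'\in K$ are then bounded, and so is the walk.

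For the last assertion, take a rational $w\in(\operatorname{int}C)\setminus K$. As $C$ is pointed, $\mathbb Rw\cap K=\{0\}$. Separating this line from a compact base of $K$ gives a functional $h$ positive on $K\setminus\{0\}$ with $h(w)=0$, and by density it can be taken rational. The cone $C\cap\ker h$ has interior in $\ker h$, so it contains independent rational vectors $w_1,\dots,w_d$. Since $Z$ is pointed, there are independent rational functionals $\lambda_1,\dots,\lambda_d$ nonnegative on $Z$. Then $Ju=\sum\lambda_i(u)w_i$ maps $Z$ into $C$, and hence $E_U\subseteq C$. □

We now show that the dimension in Theorem 4.1 cannot be raised. Hilbert's tenth problem was used for other semialgebraic reachability questions in [9]. Here all the unknowns must fit on one line, and we pack them into algebraic numbers using Kronecker's substitution and Liouville's inequality.

**Theorem 5.1.** *Let $n\ge3$. From a system as in* (H) *one can compute closed semialgebraic improvement sets $E_1\subseteq E_2\subseteq C$ that form a monotone pair if and only if the system has no solution in $\mathbb N$. In particular, monotonicity of such pairs is undecidable.*

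*Proof.* Homogenize the system to quadratic forms $Q_1,\dots,Q_r$ in $m=(m_0,\dots,m_k)$. We ask for a common zero in $\mathbb N^{k+1}$ with $m_0=1$. Adding a variable, we may assume that $k\geq1$ and that $m_k$ does not occur. Put $\mu_{ii}(m)=m_i^2$ and $\mu_{ij}(m)=2m_im_j$ for $i<j$. Write $Q_\nu=\sum_{i\le j}c_{\nu ij}\mu_{ij}$ with rational coefficients.

*Step 1: a single equation.* Let $D=5^{k+r+1}$ and $\alpha=2^{1/D}$, which has degree $D$. For $0\le i\le k$ and $1\le\nu\le r$, take nonzero rational multiples $\xi_i$ of $\alpha^{5^i}$ and $\eta_\nu$ of $\alpha^{5^{k+\nu}}$. The monomials of degree at most four in these numbers are rational multiples of distinct powers $\alpha^e$ with $e<D$. They are therefore linearly independent over $\mathbb Q$. Put

$$b_{ij}=\xi_i\xi_j+\sum_\nu c_{\nu ij}\eta_\nu\qquad(i\le j).$$

Choose the $\xi_i$ so close to $1$, and the $\eta_\nu$ so small, that all $\xi_i$ and $b_{ij}$ lie in $(0.9,1.1)$. Let $G$ consist of these numbers, except $b_{00}$. Let $S$ be the additive monoid generated by $G$, and put $\theta=b_{00}-\xi_0$, so that $|\theta|<0.2$. We claim that the system is solvable if and only if

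$$\sigma_1^2=\sigma_2+\theta\quad\text{for some }\sigma_1,\sigma_2\in S.\tag{7}$$

Given a solution $m$, adjust $m_k$ so that $|m|=\sum m_i$ is even and at least $6$. For $\sigma_1=\sum m_i\xi_i$ we have $\sigma_1^2=\sum\mu_{ij}(m)b_{ij}$. So (7) holds with

$$\sigma_2=\xi_0+\sum_{(i,j)\ne(0,0)}\mu_{ij}(m)b_{ij}.$$

Here $\sigma_1>4$, and $\sigma_1$ and $\sigma_2$ are sums of $|m|$ and $|m|^2$ elements of $G$, respectively. Both counts are even.

Conversely, let (7) hold with $\sigma_1=\sum m_i\xi_i+\sum m_{ij}b_{ij}$ and $\sigma_2=\sum a_i\xi_i+\sum a_{ij}b_{ij}$. The coefficients are in $\mathbb N$, and the index $(0,0)$ is omitted. Set $a_{00}=1$. By independence, (7) is a polynomial identity in the $\xi_i$ and $\eta_\nu$. Its terms of degree four force all $m_{ij}=0$. Its terms of degree two then give $a_{ij}=\mu_{ij}(m)$, and in particular $m_0=1$. The coefficient of $\eta_\nu$ gives $Q_\nu(m)=0$. This proves the claim.

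*Step 2: a gap.* Compute positive integers $L$ and $H$ such that, for every $\gamma\in G\cup\{\theta\}$, the number $L\gamma$ is an algebraic integer and all conjugates of $\gamma$ have modulus at most $H$. Let $y\ge16$, and let $\sigma_1,\sigma_2\in S$ satisfy $\sigma_1\le2\sqrt y$ and $\sigma_2\le2y$. They are sums of at most $3\sqrt y$ and $3y$ elements of $G$. Hence all conjugates of $\beta=\sigma_1^2-\sigma_2-\theta$ have modulus at most $13H^2y$. The norm of $L^2\beta$ from $\mathbb Q(\alpha)$ to $\mathbb Q$ is an integer, so

$$\beta\ne0\ \Longrightarrow\ |\beta|\ge3\delta y^{1-D},\qquad\text{where }\delta=\tfrac13L^{-2D}(13H^2)^{1-D}.\tag{8}$$

*Step 3: two walls with narrow openings.* Put

$$\varphi_1(y)=\sqrt y,\qquad\varphi_2(y)=\sqrt y+y-\theta,\qquad\omega(y)=\delta y^{-D}.$$

Let $\Omega$ be the complement in $\mathbb R^2$ of the closed set

$$\bigcup_{i=1,2}\{(x,y):y\ge16,\ \omega(y)\le|x-\varphi_i(y)|\le3/2\}.$$

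Take $Z=\mathbb R^2_+$, $T=G\times\{0\}$, $U=\{0\}\times[16,\infty)$, $\tau(x,y)=x$ and $\zeta=(1,0)$.

A walk starts at $x=0$, keeps a fixed height $y\ge16$, and moves right by steps of length between $1.8$ and $2.2$. It must enter both of the disjoint intervals $[\varphi_i-3/2,\varphi_i+3/2]$. It therefore visits abscissas $\sigma_1$ and $\sigma_1+\sigma_2$, with $\sigma_1,\sigma_2\in S$, at distance less than $\omega$ from $\varphi_1$ and $\varphi_2$, respectively. Thus $|\sigma_1-\sqrt y|<\omega$ and $|\sigma_2+\theta-y|<2\omega$. Since $\omega<1$, Step 2 applies, and

$$|\beta|<(2\sqrt y+3)\,\omega<3\delta y^{1-D}.$$

By (8), $\beta=0$, so the system is solvable.

Conversely, for a solvable system take $\sigma_1,\sigma_2$ as constructed in Step 1 and put $y=\sigma_1^2$. Group their summands in pairs, and then continue with arbitrary steps in $T+T$. The resulting sequence passes exactly through $\varphi_1=\sigma_1$ and $\varphi_2=\sigma_1+\sigma_2$. Any two of its terms are more than $1.8$ apart, so it stays in $\Omega$ and is a walk.

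Apply Lemma 5.1 with $d=2$. The maps $h$ and $J$ do not depend on the system, and Tarski's theorem yields an $R$ satisfying (5). So the semialgebraic sets $E_1=E$ and $E_2=E_U\subseteq C$ can be computed. Theorem 3.1 completes the proof. □

**Remark 5.1.** By (H), every sufficient condition for monotonicity that an algorithm can confirm misses infinitely many of these monotone pairs, even if the algorithm may run forever on other inputs. The same applies to the union and intersection rules in [4, Theorem 3.1(b),(c)], since for nested sets each is equivalent to (1).

With one more objective, curved boundaries are unnecessary and $E_1$ can be fixed. The proof adapts three classical devices: prime coding of counters [14], storing a state in coordinates [8], and enforcing recurrence with a reloadable timer [1].

**Theorem 5.2.** *In each case below, there are a polyhedral improvement set $E\subseteq\mathbb R^n$ and a computable sequence $z_k\in\mathbb Q^n$ such that the sets $E^k=E\cup(z_k+K)$ are improvement sets with the stated property.*

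(a) *If $n\ge4$: all $E^k$ lie in $C$, and $\{k:(E,E^k)\text{ is monotone}\}$ is $\Sigma^0_1$-complete.*

(b) *If $n\ge5$: all $E^k$ lie in $C$, and $\{k:(E,E^k)\text{ is monotone}\}$ is $\Pi^1_1$-complete.*

(c) *If $n\ge4$, with no requirement that $E^k\subseteq C$: the set of $k$ for which $(E,E^k)$ is monotone for finite values, or equivalently for compact values, is $\Pi^0_1$-complete.*

*Proof.* A *program* will consist of finitely many modes $q$ and moves $(q,\Delta,q')$. Each mode has a domain $P_q$ given by finitely many strict rational linear inequalities, and each $\Delta$ is a closed rational polyhedron. A move changes the mode from $q$ to $q'$ and adds a vector of $\Delta$ to the current point. A *run* is an infinite succession of moves in which the point always lies in the domain of the current mode.

*Step 1: from machines to programs.* Given a counter machine, take distinct odd primes $\pi_1,\dots,\pi_r$ and a power $\rho$ of two exceeding all of them. The program works on integer points $(x,t)$ with $t\ge1$, so the conditions below can be written with strict inequalities. Counter values are represented by any point $(0,N)$ with

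$$N=2^a\rho\,\pi_1^{c_1}\cdots\pi_r^{c_r},\qquad a\in\mathbb N.$$

On input $k$ we start at $(0,\rho\pi_1^k)$ in mode $q_0$.

Each state is a mode with the condition $x=0$. Each instruction $(q,\mathrm{op},q')$ receives three further modes: *ascending* ($0\le x\le t$), *diagonal* ($x=t$) and *descending* ($0\le x\le t$). A vector $v$ leads from $q$ to the ascending mode. A vector $v'$ leads from there to the same mode or to the diagonal mode. If $\pi$ is the prime of the counter concerned, these vectors are as follows.

| Operation | $v$ | $v'$ | Diagonal point $(N',N')$ reached |
|---|---|---|---|
| increment | $(\pi,\pi-1)$ | $(\pi,\pi-1)$ | $N'=\pi N$, always |
| decrement | $(\rho,\rho-\pi)$ | $(\rho,\rho-\pi)$ | $N'=\rho N/\pi$, exactly when $\pi$ divides $N$ |
| zero test | $(2j,j)$, $j=1,\dots,\pi-1$ | $(2\pi,\pi)$ | $N'=2N$, exactly when $\pi$ does not divide $N$ |

The last column follows by tracking $t-x$, which starts at $N$ and strictly decreases. The factor $\rho$ in $N$ ensures that at least two moves are needed to reach the diagonal.

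The vector $(-1,1)$ leads from the diagonal mode to the descending mode, and from there to the same mode or to $q'$. So $q'$ is reached at $(0,2N')$, which represents the updated counters. The ascending and descending modes cannot be occupied forever. Runs therefore correspond to infinite computations. Every move increases $t$ by at least one.

For (a), use the machine (M1). A run exists exactly when the machine does not halt.

For (b), use (M2) and add a real coordinate $w$, initially zero and subject to $w>-1$. Moves leaving $q_0$ add an arbitrary nonnegative amount to $w$, and all other moves subtract one. A run must visit $q_0$ infinitely often. Conversely, a computation that does so gives a run, on adding enough to $w$ at each visit.

For (c), use (M1) and add the move $(q_h,\{0\},q_h)$. If the machine halts, there is a run with finite range. Otherwise $t\to\infty$ along every run.

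*Step 2: from programs to walks.* Attach to the modes a bit that changes at each move, so that every move changes the mode. Number the modes $1,\dots,m$, with $1$ the initial mode. Add a new first coordinate, so that $d=3$ in (a) and (c), and $d=4$ in (b). Put

$$\Omega=\bigcup_q\,(2^q-1,2^q+1)\times P_q,\qquad S=\bigcup_{(q,\Delta,q')}\{2^{q'}-2^q\}\times\Delta.$$

Let $b$ have first coordinate $2^{m+1}$, have $t=1/2$, and have all other coordinates zero. Set $T=\{b\}\cup(S-b)$, a closed set not containing $0$. Let $U=\{u^k\}$, where $u^k$ is the starting point for input $k$, preceded by the coordinate $2$.

Consider a step in $T+T$ from a point with first coordinate $2^i$, where $1\le i\le m$. The step $2b$ makes this coordinate exceed $2^m+1$, and a step in $S+S-2b$ makes it negative. So a walk must take a step in $S$, arising from some move $(q,\Delta,q')$. The new first coordinate is an integer, and hence equals some $2^{i'}$. Thus

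$$2^i+2^{q'}=2^q+2^{i'}.$$

Since $q\ne q'$, uniqueness of binary expansion gives $i=q$ and $i'=q'$. Conversely, $S\subseteq T+T$. Walks are therefore exactly the runs, with mode $q$ recorded as $2^q$.

*Step 3: the improvement sets.* Take $\tau=t$, and let $\zeta$ be the unit vector of that coordinate. In (a) and (b), we have $t\ge1/2$ on $T$, and the other coordinates are bounded below on $T$. So for a large integer $\Lambda$, the pointed cone

$$Z=\{u:t\ge0\text{ and every other coordinate is at least }-\Lambda t\}$$

contains $T$, $\zeta$ and all $u^k$. In (c), take $Z=\mathbb R^3$.

Lemma 5.1 gives a polyhedral set $E$ independent of $k$, and $E_U=E^k$ with $z_k=p+Ju^k$. In (a) and (b) these sets lie in $C$. The assertions now follow from Step 1, Lemma 5.1(b), and Theorems 3.1 and 3.2. □

**Remark 5.2.** The lower bounds in (b) and (c) are exact for the class of all polyhedral pairs. Existence of a real sequence satisfying (2) is a $\Sigma^1_1$ condition. Failure of (1) for finite values is a $\Sigma^0_1$ condition: any violation persists on two feasible points, and for each bound on the size of the two values its existence is a first-order statement.

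**Corollary 5.1.** *Let $n\ge4$ and let $E,E^k$ be as in Theorem 5.2(c). For every computable $f:\mathbb N\to\mathbb N$ there is $k$ such that $E^k\text{-}l\text{-Min}\subseteq E\text{-}l\text{-Min}$ holds for all problems whose values have at most $f(k)$ points, but fails for a problem with two feasible points and finite values.*

*Proof.* Otherwise, applying the first-order test of Remark 5.2 with the bound $f(k)$ would decide the set in Theorem 5.2(c). □

## 6. CONCLUSION

Escape sequences determine exactly when the comparison theorem of Dhingra and Lalitha holds for a nested pair of improvement sets. For acute semialgebraic sets this criterion is effective with two objectives. With three or more, no decidable condition is both necessary and sufficient, even inside an arbitrarily slight enlargement of a rational polyhedral ordering cone. We have not settled decidability for polyhedral pairs in $\mathbb R^3$, for planar pairs that are not acute, or for finite and compact values with two or three objectives.
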